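\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\scal}[1]{\langle #1\rangle}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\PM}{\mathcal{P}_{\M}}
\newcommand{\PP}{\mathcal{P}_{\M^\perp}}
\newcommand{\ep}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact convergence of dual ascent with vanishing augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersson, Carlsson and Olsson proved two convergence theorems for dual ascent with a non-convex objective and linear constraints. The first assumes bounded iterates, concerns subsequences, and needs a uniqueness hypothesis to identify the limit. The second gives convergence of the whole sequence, but to the solution of a perturbed problem. We show that after a small change in the multiplier update, the whole sequence of multipliers converges and a primal estimate converges to the least norm minimizer of the convex envelope under the constraints. Neither boundedness nor uniqueness is assumed, and the envelope need not be known.

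For the augmented scheme we let the augmentation decrease to zero and find necessary and sufficient conditions for convergence of the primal sequence and of the dual sequence. When step length and augmentation both equal $(n+1)^{-p}$, the two sequences converge for every finite-valued objective in the class if and only if $p=1/2$. Both results apply to structured low rank approximation.
\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}

Let $\M$ be a subspace of a finite dimensional Hilbert space $\H$, and suppose that a possibly non-convex functional $\N$ is to be minimized over $\M$. As in \cite{ACO}, we call $\N$ \emph{feasible} if it is proper, lower semi-continuous (l.s.c.), bounded below, and $\N(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Dual ascent seeks a maximizer over $\M^\perp$ of the dual function $g(\Lambda)=\min_x\N(x)+\scal{x,\Lambda}$ by the iteration
\begin{equation}\label{da}
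x^{n+1}\in\argmin_x\N(x)+\scal{x,\Lambda^n},\qquad \Lambda^{n+1}=\Lambda^n+\alpha_n\PP x^{n+1},
\end{equation}
where $\mathcal P$ stands for orthogonal projection. We write $S$ for the set of these maximizers. Since $\N$ and its l.s.c.\ convex envelope $\N^{**}$ have the same dual function, the problem that one can hope to solve in this way is
\begin{equation}\label{relax}
\min_{x\in\M}\N^{**}(x).
\end{equation}

Andersson, Carlsson and Olsson \cite[Theorem 1.1]{ACO} treat \eqref{da} with $\alpha_n=1/(n+1)$. They assume that the iterates are bounded and obtain subsequences converging to some $x^\star$ and $\Lambda^\star$, where $x^\star$ solves \eqref{relax} provided that $\N^{**}+\scal{\cdot,\Lambda^\star}$ has only one minimizer. To avoid these restrictions they introduce the case $\ep_n=\alpha_n=\alpha$ of the augmented scheme
\begin{equation}\label{ada}
\begin{aligned}
x^{n+1}&=\argmin_x\N^{**}(x)+\scal{x,\Lambda^n}+\frac{\ep_n}{2}\|x\|^2,\\
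\Lambda^{n+1}&=\Lambda^n+\alpha_n\PP x^{n+1},\qquad \Lambda^0=0.
\end{aligned}
\end{equation}
For finite-valued $\N$ both sequences then converge \cite[Theorem 1.2]{ACO}. However, $\N^{**}$ has to be known, and the primal limit minimizes $\N^{**}+\frac\alpha2\|\cdot\|^2$ over $\M$ instead of solving \eqref{relax}. The resulting bias is visible in the experiments of \cite[Section 7]{ACO}. Our aim is to obtain convergence of the whole sequences without this bias.

\subsection{Contributions and Results}

There are two main results, of which fuller versions appear in Sections \ref{sec:da} and \ref{sec:ada}. The first keeps the non-convex primal step of \eqref{da}. In the residual $\PP x^{n+1}=x^{n+1}-\PM x^{n+1}$ we replace $\PM x^{n+1}$ by a running estimate $v^n\in\M$ of the solution, so that the multiplier may leave $\M^\perp$.

\begin{theorem}\label{t1intro}
Let $\N$ be feasible and suppose that $S\neq\emptyset$. Set $\Lambda^0=0$, $A_0=1$ and
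\begin{equation}\label{mda}
\begin{aligned}
x^{n+1}&\in\argmin_x\N(x)+\scal{x,\Lambda^n},&\qquad v^n&=A_n\PM\Lambda^n,\\
\Lambda^{n+1}&=\Lambda^n+\alpha_n(x^{n+1}-v^n),& A_{n+1}&=A_n+\alpha_n,
\end{aligned}
\end{equation}
where $\alpha_n=(n+1)^{-1}/\max(1,\|x^{n+1}-v^n\|)$. For any choice of the minimizers $x^{n+1}$, the sequence $(\Lambda^n)$ converges to a point of $S$ and $(v^n)$ converges to the solution of \eqref{relax} of least norm.
\end{theorem}

The hypothesis $S\ne\emptyset$ is plainly necessary. It holds for every finite-valued feasible $\N$, and it also follows from the boundedness assumed in \cite{ACO} (see the proof of Theorem 4.1 there). Some change in \eqref{da} is unavoidable. If $\N(s,b)=|s^2-1|+b^2$ and $\M=\{b=0\}$, then \eqref{da} started at $0$ gives $\Lambda^n=0$ and $x^n=(\pm1,0)$ with arbitrary signs, so even the averages of the $x^n$ may diverge.

The second result concerns \eqref{ada} with parameters that satisfy
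\begin{equation}\label{standing}
0<\alpha_n\le\ep_n,\qquad \ep_{n+1}\le\ep_n,\qquad\ep_n\to0,\qquad\sum_n\alpha_n=\infty.
\end{equation}
For $\delta>0$, let $l(m,\delta)$ be the first index $l$ with $\ep_l\le(1+\delta)\ep_m$. Consider the conditions
\begin{gather}
\liminf_{m\to\infty}\ \ep_m\sum_{n=l(m,\delta)}^m\alpha_n>0\quad\text{for every }\delta>0,\tag{P}\label{P}\\
\sup_m\ \ep_m\sum_{n=0}^m\alpha_n<\infty.\tag{D}\label{D}
\end{gather}

\begin{theorem}\label{t2intro}
Assume \eqref{standing}, and let $(x^n)$ and $(\Lambda^n)$ be given by \eqref{ada}.
\begin{itemize}
\item[(a)] The sequence $(x^n)$ converges for all $\H$, $\M$ and all finite-valued feasible $\N$ if and only if \eqref{P} holds. Its limit is then the solution of \eqref{relax} of least norm.
\item[(b)] The sequence $(\Lambda^n)$ converges for all $\H$, $\M$ and all finite-valued feasible $\N$ if and only if \eqref{D} holds. Its limit then lies in $S$.
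\end{itemize}
When either condition fails, there is a counterexample with $\N$ convex and $\H=\mathbb R^2$.
\end{theorem}

For $\alpha_n=(n+1)^{-p}$ and $\ep_n=(n+1)^{-q}$ with $0<q\le p\le1$, the expression in \eqref{P} has order $m^{1-p-q}$. So does the one in \eqref{D}, apart from a factor $\log m$ when $p=1$. Thus \eqref{P} means $p+q\le1$ and \eqref{D} means $p+q\ge1$. If step length and augmentation are kept equal, as in \cite{ACO}, then
\[
\alpha_n=\ep_n=(n+1)^{-1/2}
\]
removes the bias and retains convergence of both sequences, and no other power does.

\subsection{Related work}

Convergence of the whole dual sequence of \eqref{da} for square summable steps follows from the theory of subgradient methods; our normalization of the steps is that of Alber, Iusem and Solodov \cite{AIS}. On the primal side, suitable averages are known to approach the solution set \cite{LPS,GPS}, which is weaker than convergence to a point. With constant parameters, \eqref{ada} is Uzawa's method for a strongly convex objective, as used in singular value thresholding \cite{CCS}. With decreasing $\ep_n$ it is a variable smoothing method for the dual problem. Rates for the objective values of such methods can be found in \cite{BH,TD,TNT}. The dual diagonal method of \cite{GRV} has convergent primal iterates, but relies on a strong convexity that does not vanish.

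The closest results that we know concern the penalty dynamics of Attouch and Czarnecki \cite{AC}, extended in \cite{ACC} and discretized in \cite{ACP}. Indeed, \eqref{mda} is a subgradient method for $-g+\dist(\cdot,\M^\perp)^2/(2\ep_n)$ with $\ep_n=1/A_n$. For this penalty, the hypothesis under which those papers obtain convergence corresponds to $\sum\alpha_n\ep_n<\infty$. On the other hand, the usual hypothesis under which a vanishing Tikhonov term selects the least norm solution corresponds to $\sum\alpha_n\ep_n=\infty$; see \cite{CPS}. These two conditions exclude each other. Theorem \ref{t2intro} shows that, for \eqref{ada}, the first is not necessary and the second is not sufficient: $\alpha_n=\ep_n=((n+2)\log(n+2))^{-1/2}$ has a divergent sum, satisfies \eqref{D} and violates \eqref{P}. The correct conditions overlap, and Theorem \ref{t1intro} works in this overlap.

Convergent methods for \eqref{relax} can also be obtained in other ways, for example by Douglas--Rachford splitting \cite{EB} when the proximal map of $\N^{**}$ is available, or by putting Tikhonov terms on both the primal and the dual variable \cite{BP,BCNR}. We make no claim of better complexity than these. In the proofs we use the argument of Opial \cite{O}, and the comparison of suffix averages of Shamir and Zhang \cite{SZ}. The main new ingredients are the Lyapunov function of Proposition \ref{pfejer} and the two constructions in Section \ref{sec:nec}.

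\section{Preliminaries}\label{sec:prel}

Complex spaces are regarded as real ones. We use standard convex analysis as in \cite{BC}. If $\N$ is feasible, then so is $\N^{**}$, and $g(\Lambda)=-\N^*(-\Lambda)$ is finite and concave on $\H$, hence locally Lipschitz \cite[Propositions 3.2 and 3.3]{ACO}. For $\ep\ge0$ put
\[
g_\ep(\Lambda)=\min_x\N^{**}(x)+\scal{x,\Lambda}+\frac\ep2\|x\|^2.
\]
Then $g_\ep\ge g_0=g$. Being an infimum of affine functions, $g_\ep(\Lambda)$ is concave and upper semi-continuous \emph{jointly} in $(\ep,\Lambda)$. For $\ep>0$ the minimizer $x_\ep(\Lambda)$ is unique, equals $\nabla g_\ep(\Lambda)$, and is $1/\ep$-Lipschitz in $\Lambda$. If $\N$ is finite-valued, then $\N^{**}$ is continuous and
\begin{equation}\label{coercive}
g_\ep(\Lambda)\le\max_{\|x\|\le1}\N^{**}(x)+\frac\ep2-\|\Lambda\|,
\end{equation}
so that $S\ne\emptyset$.

\begin{proposition}\label{pgap}
Let $\N$ be feasible with $S\neq\emptyset$, and set $c^\star=\max_{\M^\perp}g$. Then \eqref{relax} has value $c^\star$ and a unique solution $x^\star$ of least norm. The function
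\begin{equation}\label{Gaug}
G(\ep,\Lambda)=c^\star+\frac\ep2\|x^\star\|^2-g_\ep(\Lambda),\qquad\ep\ge0,\ \Lambda\in\M^\perp,
\end{equation}
satisfies
\begin{equation}\label{strong}
G(\ep,\Lambda)\ge\frac\ep2\|x_\ep(\Lambda)-x^\star\|^2\qquad(\ep>0)
\end{equation}
and
\begin{equation}\label{zero}
\inf_{\ep>0,\ \Lambda}G(\ep,\Lambda)/\ep=0.
\end{equation}
\end{proposition}

\begin{proof}
The function $V(b)=\inf\{\N^{**}(x)+\frac\ep2\|x\|^2:\PP x=b\}$ on $\M^\perp$ is proper and convex, and it has compact sublevel sets. Hence $V^{**}(0)=V(0)$, which reads
\[
\sup_{\M^\perp}g_\ep=\inf_{x\in\M}\N^{**}(x)+\frac\ep2\|x\|^2.
\]
For $\ep=0$ this shows that \eqref{relax} has the finite value $c^\star$. Its solution set is then non-empty, compact and convex, which gives $x^\star$. The functional minimized by $x_\ep(\Lambda)$ is $\ep$-strongly convex and takes the value $c^\star+\frac\ep2\|x^\star\|^2$ at $x^\star$. This proves \eqref{strong}.

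Let $\xi_\ep$ minimize $\N^{**}+\frac\ep2\|\cdot\|^2$ over $\M$. Comparison with $x^\star$ gives $\|\xi_\ep\|\le\|x^\star\|$ and $\N^{**}(\xi_\ep)\to c^\star$ as $\ep\to0$. By lower semi-continuity, $\xi_\ep\to x^\star$. Therefore $\inf_\Lambda G(\ep,\Lambda)/\ep\le\frac12(\|x^\star\|^2-\|\xi_\ep\|^2)\to0$.
\end{proof}

\section{Jointly convex functionals}\label{sec:joint}

Both schemes fit into the following setting. Let $E$ be a finite dimensional Hilbert space, and let $G:[0,\infty)\times E\to[0,\infty]$ be convex, l.s.c., and finite for $\ep>0$. We assume that $S=\{z:G(0,z)=0\}$ is non-empty and that $G(\ep,z)\le C_0\ep$ for all $z\in S$, with a constant $C_0$. The function \eqref{Gaug} has these properties.

Let $\alpha_n>0$, let $\ep_n\ge0$ be non-increasing, and let $e_n\ge0$ be summable. We consider sequences $(w^n)$ and $(\hat w^n)$ in $E$ such that $G_n=G(\ep_n,\hat w^n)$ is finite, $\|\hat w^n-w^{n+1}\|^2\le e_n$, and
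\begin{equation}\label{evi}
2\alpha_n\big(G_n-G(\ep_n,u)\big)\le\|w^n-u\|^2-\|w^{n+1}-u\|^2+e_n\qquad\text{for all }u\in E.
\end{equation}
Taking $u\in S$ produces an error of order $\alpha_n\ep_n$ at each step, which explains the condition $\sum\alpha_n\ep_n<\infty$. To get past it, we move $u$ from $S$ towards an average of the good earlier iterates.

\begin{proposition}\label{pfejer}
If \eqref{D} holds, there are numbers $R_n\ge0$ such that
\[
\|w^{n+1}-z\|^2+R_{n+1}\le\|w^n-z\|^2+R_n+3e_n\qquad\text{for all }z\in S.
\]
In particular $(w^n)$ is bounded.
\end{proposition}

\begin{proof}
Let $L>0$ be an upper bound for the supremum in \eqref{D}. We construct $\eta_n>0$, $y^n\in E$ and $\mu_n\ge0$, independent of $z$, such that
\begin{equation}\label{inv}
G(\eta_n,y^n)\le\eta_n\mu_n.
\end{equation}
Take $\eta_0>4\ep_0$, $y^0=0$ and $\mu_0=G(\eta_0,0)/\eta_0$. At step $n$, let $t_n=\alpha_n/(4L)$ if $G_n<\ep_n\mu_n$, and $t_n=0$ otherwise. Note that $t_n\ep_n\le1/4$. Define
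\[
\frac1{\eta_{n+1}}=\frac{1-t_n\ep_n}{\eta_n}+t_n,\qquad\mu_{n+1}=(1-t_n\ep_n)\mu_n+t_nG_n,
\]
and let $y^{n+1}=(1-\sigma_n)y^n+\sigma_n\hat w^n$, where $\sigma_n=t_n\eta_{n+1}\in[0,1)$. We have $(1-\sigma_n)\eta_n=(1-t_n\ep_n)\eta_{n+1}$, and so
\begin{equation}\label{etaconv}
\eta_{n+1}=(1-\sigma_n)\eta_n+\sigma_n\ep_n.
\end{equation}
Joint convexity gives $G(\eta_{n+1},y^{n+1})\le(1-\sigma_n)\eta_n\mu_n+\sigma_nG_n=\eta_{n+1}\mu_{n+1}$, so \eqref{inv} is preserved. The definitions also give
\begin{equation}\label{half}
\frac{\ep_n}{\eta_{n+1}}\le\frac{\ep_n}{\eta_0}+\ep_n\sum_{k=0}^nt_k\le\frac12,\qquad
\mu_n-\mu_{n+1}=\frac{\alpha_n}{4L}(\ep_n\mu_n-G_n)_+.
\end{equation}

Fix $z\in S$. Put $\theta=\ep_n/\eta_n$, which is at most $1/2$, and
\[
\rho_n=\frac{\theta}{1-\theta}=\frac{\ep_n}{\eta_n-\ep_n},\qquad u=(1-\theta)z+\theta y^n.
\]
As $(\ep_n,u)=(1-\theta)(0,z)+\theta(\eta_n,y^n)$, we have $G(\ep_n,u)\le\ep_n\mu_n$. Moreover, $\|w-u\|^2$ differs from $(1-\theta)\|w-z\|^2+\theta\|w-y^n\|^2$ by a constant independent of $w$. We insert $u$ in \eqref{evi}, divide by $1-\theta$ and use \eqref{half} to get
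\begin{multline}\label{step}
\|w^{n+1}-z\|^2+\rho_n\|w^{n+1}-y^n\|^2\\
\le\|w^n-z\|^2+\rho_n\|w^n-y^n\|^2+16L(\mu_n-\mu_{n+1})+2e_n.
\end{multline}
By monotonicity of $(\ep_n)$, \eqref{etaconv} and \eqref{half},
\[
\rho_{n+1}\le\frac{\ep_n}{\eta_{n+1}-\ep_n}=\frac{\rho_n}{1-\sigma_n}\le1.
\]
Since $\|w^{n+1}-y^{n+1}\|^2\le(1-\sigma_n)\|w^{n+1}-y^n\|^2+\sigma_ne_n$, it follows that
\[
\rho_{n+1}\|w^{n+1}-y^{n+1}\|^2\le\rho_n\|w^{n+1}-y^n\|^2+e_n.
\]
Together with \eqref{step}, this proves the claim with $R_n=\rho_n\|w^n-y^n\|^2+16L\mu_n$.
\end{proof}

\begin{proposition}\label{pdist}
Suppose that $\ep_n\to0$ and $\sum\alpha_n=\infty$. If $(w^n)$ is bounded, then $\dist(w^n,S)\to0$. If \eqref{D} holds, then $(w^n)$ converges to a point of $S$.
\end{proposition}

\begin{proof}
Let $d_n=\dist(w^n,S)^2$. With $u$ the point of $S$ nearest to $w^n$, \eqref{evi} gives
\[
d_{n+1}\le d_n-2\alpha_n(G_n-C_0\ep_n)+e_n.
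\]
Fix $r>0$. There is $\kappa>0$ such that $G_n-C_0\ep_n\ge\kappa$ for all large $n$ with $d_{n+1}>r$. Otherwise a subsequence of $(\hat w^n)$ would converge to a point outside $S$ while $G_n\to0$ along it, contradicting lower semi-continuity. Since $\sum\alpha_n=\infty$, we get $d_n\le r$ infinitely often. Also $d_{n+1}\le\max(r,d_n+e_n)$ for large $n$. Hence $\limsup d_n\le r$, and the first statement follows.

Under \eqref{D} the sequence is bounded, so its cluster points lie in $S$. Let $z$ and $z'$ be two of them. By Proposition \ref{pfejer}, both $\|w^n-z\|^2+R_n$ and $\|w^n-z'\|^2+R_n$ converge. Their difference has the cluster points $\pm\|z-z'\|^2$, so $z=z'$.
\end{proof}

In view of \eqref{strong}, primal convergence will follow if $G_n$ is small compared to $\ep_n$.

\begin{proposition}\label{plast}
Suppose that $0<\ep_n\to0$, that $(w^n)$ is bounded with $\dist(w^n,S)\to0$, and that \eqref{P} and \eqref{zero} hold. Suppose also that there is $C\ge0$ with
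\begin{equation}\label{lip}
G(\ep_n,\hat w^k)\le G_k+C(\ep_k-\ep_n)\qquad\text{whenever }k\le n\text{ and }\ep_k\le2\ep_n,
\end{equation}
and that
\begin{equation}\label{err}
\frac{e_m}{\alpha_m}+\sum_{n=l(m,1)}^{m-1}\frac{e_n}{\alpha_{n+1}+\dots+\alpha_m}=o(\ep_m).
\end{equation}
Then $G_m=o(\ep_m)$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1]$ and $\kappa>0$, and choose $\eta>0$ and $y\in E$ with $G(\eta,y)\le\kappa\eta$. Write $l=l(m,\delta)$ and $T_k=\sum_{n=k}^m\alpha_n$. Note that $l\to\infty$ as $m\to\infty$, so we may assume $\ep_l\le\eta$.

We first bound an average of $G_l,\dots,G_m$. Let $z\in S$ be nearest to $w^l$ and set $u^n=z+(\ep_n/\eta)(y-z)$. By convexity, $G(\ep_n,u^n)\le\kappa\ep_n$ for $n\ge l$. Summing \eqref{evi} with $u=u^n$ gives
\begin{multline*}
2\sum_{n=l}^m\alpha_n(G_n-\kappa\ep_n)\le\|w^l-u^l\|^2+\sum_{n=l}^me_n\\
+\sum_{n=l}^{m-1}\big(\|w^{n+1}-u^{n+1}\|^2-\|w^{n+1}-u^n\|^2\big).
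\end{multline*}
The first two terms on the right tend to $0$. So does the third, since all points stay in a bounded set and $\sum_{n\ge l}\|u^{n+1}-u^n\|=O(\ep_l)$. By \eqref{P} we have $1/T_l=O(\ep_m)$, and hence
\begin{equation}\label{avg}
\frac1{T_l}\sum_{n=l}^m\alpha_nG_n\le(2\kappa+o(1))\ep_m.
\end{equation}

To pass to the last term, put $a_n=G_n+C\ep_n$ and $\bar a_k=T_k^{-1}\sum_{n=k}^m\alpha_na_n$. For $l\le k<n\le m$, \eqref{lip} gives $a_n-a_k\le G_n-G(\ep_n,\hat w^k)$. Summing \eqref{evi} with $u=\hat w^k$ over $n=k+1,\dots,m$, we obtain $2T_{k+1}(\bar a_{k+1}-a_k)\le\sum_{n=k}^me_n$. Therefore
\[
\bar a_{k+1}-\bar a_k=\frac{\alpha_k}{T_k}(\bar a_{k+1}-a_k)\le\frac12\Big(\frac1{T_{k+1}}-\frac1{T_k}\Big)\sum_{n=k}^me_n.
\]
When we sum over $k=l,\dots,m-1$, the coefficient of $e_n$ is at most $1/T_{\min(n+1,m)}$. Thus $a_m=\bar a_m\le\bar a_l+o(\ep_m)$ by \eqref{err}. With \eqref{avg} and $\ep_l-\ep_m\le\delta\ep_m$, this yields $\limsup G_m/\ep_m\le2\kappa+C\delta$. Since $\kappa$ and $\delta$ were arbitrary, the proof is complete.
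\end{proof}

\section{Convergence of modified dual ascent}\label{sec:da}

Theorem \ref{t1intro} is contained in the case $\gamma=1$ of the following result.

\begin{theorem}\label{t1}
Let $\N$ be feasible with $S\ne\emptyset$, and let $1/2<\gamma\le1$. Run \eqref{mda} from $\Lambda^0=0$, $A_0=1$ with
\[
\alpha_n=\frac{(n+1)^{-\gamma}}{\max(1,\|x^{n+1}-v^n\|)}.
\]
Then $\Lambda^n\to\Lambda^\star$ for some $\Lambda^\star\in S$, and $v^n\to x^\star$, the least norm solution of \eqref{relax}. The sequence $(x^n)$ is bounded and its cluster points minimize $\N+\scal{\cdot,\Lambda^\star}$. If $\N^{**}+\scal{\cdot,\Lambda^\star}$ has only one minimizer, then also $x^n\to x^\star$, and $x^\star$ minimizes $\N$ over $\M$.
\end{theorem}

\begin{proof}
We apply Section \ref{sec:joint} with $E=\H$ and the function
\[
\tilde G(\ep,\Lambda)=c^\star+\frac\ep2\|x^\star\|^2-g(\Lambda)+\sup_{v\in\M}\Big(\scal{v,\Lambda}-\frac\ep2\|v\|^2\Big),
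\]
which is convex and l.s.c. The supremum equals $\|\PM\Lambda\|^2/(2\ep)$ for $\ep>0$. For $\ep=0$ it is $0$ on $\M^\perp$ and $\infty$ elsewhere. So $\tilde G(0,\cdot)$ is non-negative with zero set $S$, and $\tilde G(\ep,z)=\frac\ep2\|x^\star\|^2$ for $z\in S$. From $g(\Lambda)\le c^\star+\scal{x^\star,\PM\Lambda}$ we get
\begin{equation}\label{strong2}
\tilde G(\ep,\Lambda)\ge\frac\ep2\Big\|\frac{\PM\Lambda}{\ep}-x^\star\Big\|^2\qquad(\ep>0).
\end{equation}
If $\Lambda\in\M^\perp$ and $x=x_\ep(\Lambda)$, then $-\Lambda-\ep x\in\partial\N^{**}(x)$, and hence $g(\Lambda+\ep x)=g_\ep(\Lambda)+\frac\ep2\|x\|^2$. It follows that $\tilde G(\ep,\Lambda+\ep x)\le G(\ep,\Lambda)$, with $G$ as in \eqref{Gaug}. Thus $\tilde G$ inherits \eqref{zero}.

Set $\ep_n=1/A_n$. Since $-x^{n+1}\in\partial(-g)(\Lambda^n)$, the vector $v^n-x^{n+1}$ is a subgradient of $\tilde G(\ep_n,\cdot)$ at $\Lambda^n$. Expanding $\|\Lambda^{n+1}-u\|^2$ therefore gives \eqref{evi} with $w^n=\hat w^n=\Lambda^n$ and $e_n=(n+1)^{-2\gamma}$, and we have $\|\Lambda^n-\Lambda^{n+1}\|^2\le e_n$. Condition \eqref{D} holds because $\sum_{k\le n}\alpha_k=A_n-1+\alpha_n\le A_n$. By Proposition \ref{pfejer}, $(\Lambda^n)$ is bounded. As $g$ is locally Lipschitz, $\|x^n\|\le B$ for some $B$.

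If $(A_n)$ were bounded, then $(v^n)$ would be bounded and $\alpha_n$ would be comparable to $(n+1)^{-\gamma}$, which is not summable. Hence $A_n\to\infty$, and Proposition \ref{pdist} gives $\Lambda^n\to\Lambda^\star\in S$.

Next we bound $(v^n)$. Since $\gamma>1/2$, we have $A_n=o(\sqrt n)$ and $q_n=\alpha_nA_n\to0$. Projecting the multiplier update onto $\M$ gives
\[
v^{n+1}=(1+q_n/A_n^2)\big((1-q_n)v^n+q_n\PM x^{n+1}\big).
\]
Once $q_n\le1$ and $A_n^2\ge2$, a bound $\|v^n\|\le R$ with $R\ge2B$ implies $\|v^{n+1}\|\le(1+q_n/2)(1-q_n/2)R\le R$. So $(v^n)$ is bounded, and $\alpha_n\ge c(n+1)^{-\gamma}$ for some $c>0$.

It remains to check \eqref{lip} and \eqref{err}. If $k\le n$ and $\ep_k\le2\ep_n$, then
\[
\tilde G(\ep_n,\Lambda^k)-\tilde G(\ep_k,\Lambda^k)\le\frac{\ep_k^2\|v^k\|^2}{2}\Big(\frac1{\ep_n}-\frac1{\ep_k}\Big)\le\|v^k\|^2(\ep_k-\ep_n),
\]
which gives \eqref{lip}. Let $l=l(m,1)$ and $s=\gamma-1/2$. For $l\le n<m$ we have $\alpha_{n+1}+\dots+\alpha_m\ge c\min(m-n,n+1)(2n+2)^{-\gamma}$. The sum in \eqref{err} is therefore at most
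\[
\frac{2}{c\sqrt{l+1}}\sum_{n=l}^{m-1}(n+1)^{-s}\Big(\frac1{m-n}+\frac1{n+1}\Big)\le\frac{6}{c\sqrt{l+1}}\sum_{k=1}^\infty k^{-1-s},
\]
where we used $a^{-s}b^{-1}\le a^{-1-s}+b^{-1-s}$. Also $e_m/\alpha_m\le c^{-1}(l+1)^{-1/2}$. As $(l+1)^{-1/2}=o(\ep_l)$ and $\ep_l\le2\ep_m$, \eqref{err} follows. Proposition \ref{plast} and \eqref{strong2} now show that $v^n\to x^\star$.

Finally, $\N(x^{n+1})+\scal{x^{n+1},\Lambda^n}=g(\Lambda^n)\to c^\star$. By lower semi-continuity, each cluster point of $(x^n)$ minimizes $\N+\scal{\cdot,\Lambda^\star}$, and hence also $\N^{**}+\scal{\cdot,\Lambda^\star}$. The latter is minimized by $x^\star$. If it has no other minimizer, then $x^n\to x^\star$ and $\N(x^\star)=c^\star\le\inf_\M\N$.
\end{proof}

\section{Convergence with vanishing augmentation}\label{sec:ada}

We begin with the sufficiency part of Theorem \ref{t2intro}, in a form that allows $\N$ to take the value $\infty$.

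\begin{theorem}\label{t2}
Let $\N$ be feasible with $S\ne\emptyset$, assume \eqref{standing}, and consider \eqref{ada}. If \eqref{D} holds, then $(\Lambda^n)$ converges to a point of $S$. If \eqref{P} holds and $(\Lambda^n)$ is bounded, then $(x^n)$ converges to the least norm solution $x^\star$ of \eqref{relax}. When $\N$ is finite-valued, $(\Lambda^n)$ is always bounded.
\end{theorem}

\begin{proof}
Take $E=\M^\perp$ and $G$ as in \eqref{Gaug}. The gradient of $G(\ep_n,\cdot)$ is $1/\ep_n$-Lipschitz and equals $d=-\PP x^{n+1}$ at $\Lambda^n$. Since $\alpha_n\le\ep_n$,
\[
G(\ep_n,\Lambda^{n+1})\le G(\ep_n,\Lambda^n)-\frac{\alpha_n}2\|d\|^2\le G(\ep_n,u)+\scal{d,\Lambda^n-u}-\frac{\alpha_n}2\|d\|^2.
\]
This is \eqref{evi} with $w^n=\Lambda^n$, $\hat w^n=\Lambda^{n+1}$ and $e_n=0$. The first statement follows from Proposition \ref{pdist}.

For the last statement, fix $z\in S$. By \eqref{evi}, either $\|\Lambda^{n+1}-z\|\le\|\Lambda^n-z\|$ or $g_{\ep_n}(\Lambda^{n+1})>g_{\ep_n}(z)\ge c^\star$. In the second case \eqref{coercive} confines $\Lambda^{n+1}$ to a fixed ball. So $(\Lambda^n)$ is bounded.

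Now assume \eqref{P} and boundedness. By Proposition \ref{pdist}, $\dist(\Lambda^n,S)\to0$. For $0<\ep\le\ep_0$, the point $x=x_\ep(\Lambda^k)$ satisfies $\N^{**}(x)-\|x\|\|\Lambda^k\|\le c^\star+\frac{\ep_0}2\|x^\star\|^2$. As $\N^{**}$ is feasible, $\frac12\|x\|^2\le C$ with $C$ independent of $\ep$ and $k$. Using $x$ as a competitor in the definition of $g_{\ep'}(\Lambda^k)$, we find
\begin{equation}\label{lip2}
G(\ep,\Lambda^k)\le G(\ep',\Lambda^k)+C(\ep'-\ep)\qquad\text{for }\ep'\ge\ep.
\end{equation}
Thus \eqref{lip} holds, and \eqref{err} is trivial. Proposition \ref{plast} gives $G(\ep_m,\Lambda^{m+1})=o(\ep_m)$. Since $\ep_m\alpha_m\to0$, condition \eqref{P} forces $l(m,\delta)<m$ for all large $m$, whatever $\delta>0$ is. Hence $\ep_{m-1}/\ep_m\to1$. By \eqref{strong} and \eqref{lip2},
\[
\frac12\|x^{m+1}-x^\star\|^2\le\frac{G(\ep_{m-1},\Lambda^m)+C(\ep_{m-1}-\ep_m)}{\ep_m}\to0.\qedhere
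\]
\end{proof}

\subsection{Necessity of the conditions}\label{sec:nec}

The next two propositions complete the proof of Theorem \ref{t2intro}. Throughout we assume \eqref{standing}, take $\H=\mathbb R^2$ and $\M=\mathbb R\times\{0\}$, and identify a multiplier $(0,\lambda)$ with the number $\lambda$.

\begin{proposition}
If \eqref{D} fails, there is a finite-valued convex feasible $\N$ for which the sequence $(\Lambda^n)$ of \eqref{ada} does not converge.
\end{proposition}

\begin{proof}
The numbers $\tau_m=\ep_m\sum_{n=l(m,1)}^m\alpha_n$ are unbounded. Indeed, $\ep_{l(m,1)-1}>2\ep_m$ whenever $l(m,1)\ge1$, so a bound $\tau_m\le B$ would give $\sum_{n\le m}\alpha_n\le2B/\ep_m$ by induction. We can therefore choose $m_1<m_2<\dots$ such that, with $h_j=\ep_{m_j}$ and $k_j=2^{-j-3}h_j$,
\[
h_1\le1,\qquad h_{j+1}\le k_j/6,\qquad\tau_{m_j}\ge2^{j+6}.
\]
Let $s_j=1-2^{-j}$, $\lambda_j=(-1)^j$ and $q_j=(s_j,\lambda_jk_j/8)$. For $h_j\le\ep\le2h_j$ define the affine function
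\[
a_{j,\ep}(x)=k_j-\scal{\ep q_j+(0,\lambda_j),\,x-q_j}.
\]
We claim that $a_{j,\ep}(q_i)\le k_i$ for all $i$. For $i=j$ there is equality. The second component of the slope has modulus at most $2$, so
\[
a_{j,\ep}(q_i)\le k_j-\ep s_j(s_i-s_j)+(k_i+k_j)/4.
\]
If $i>j$, then $\ep s_j(s_i-s_j)\ge2^{-j-2}h_j=2k_j$ and the right side is negative. If $i<j$, it is at most $3h_j+k_i/2\le k_i$. This proves the claim.

The coefficients of the $a_{j,\ep}$ are bounded, so
\[
\N(x)=\sup_{j,\ep}a_{j,\ep}(x)+(\|x\|-2)_+^2
\]
is finite-valued, convex and feasible. By the claim, $a_{j,\ep}$ supports $\N$ at $q_j$. This says that $x_\ep(\lambda_j)=q_j$ for $h_j\le\ep\le2h_j$.

The second component of $x_\ep(\lambda)$ is non-increasing in $\lambda$, since it is the derivative of a concave function. Suppose that $(\Lambda^n)$ has a limit $\le0$. For large even $j$ and $l(m_j,1)\le n\le m_j$ we then have $\Lambda^n\le\lambda_j$, and so $\Lambda^{n+1}-\Lambda^n\ge\alpha_nk_j/8$. These increments add up to at least $2^{-j-6}\tau_{m_j}\ge1$, which contradicts convergence. A limit $\ge0$ is excluded in the same way by the odd $j$.
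\end{proof}

\begin{proposition}
If \eqref{P} fails, there is a finite-valued convex feasible $\N$ for which the sequence $(x^n)$ of \eqref{ada} does not converge.
\end{proposition}

\begin{proof}
We may assume that \eqref{P} fails for some $\delta\le1$. The example comes from a family of functionals for which the primal step is computed by a planar projection.

\emph{The family.} Let $Q_0=[0,\ep_0]\times[0,1]$ and $o=(1,0)$. Let $Q\subset Q_0$ be non-empty, compact and convex, and suppose that increasing the coordinates of a point of $Q$ within $Q_0$ does not take it out of $Q$. The functional
\[
\N_Q(x)=\max_{d\in Q}\scal{d,o-x}+(\|x-o\|-1)_+^2
\]
is finite-valued, convex and feasible. Write $\pi=(\ep,\lambda)$ and $x_\ep(\lambda)=o+\xi$. Then $\xi$ minimizes
\[
\max_{d\in Q}\scal{d,-\xi}+\scal{\pi,\xi}+\frac\ep2\|\xi\|^2+(\|\xi\|-1)_+^2.
\]
Let $\Pi=(\Pi_1,\Pi_2)$ be the projection of $\pi$ onto $Q$. The minimizer is the non-negative multiple of $\Pi-\pi$ whose length $t$ solves $\ep t+2(t-1)_+=\|\Pi-\pi\|$. Indeed, at this point $-\Pi$ is a subgradient of the first term and the other terms have gradient $\Pi$. Thus $\xi$ depends on $Q$ only through $\Pi$, and
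\begin{equation}\label{xi}
\xi=\frac c\ep(\Pi-\pi)\ \text{ for some }c\in(0,1],\qquad\|\xi\|\ge\min\Big(1,\frac{\dist(\pi,Q)}\ep\Big).
\end{equation}
If $\pi\in Q_0$, then $\Pi\ge\pi$ in each coordinate, since the coordinatewise maximum of $\Pi$ and $\pi$ lies in $Q$ and is no farther from $\pi$. We apply this to $\pi=(\ep_n,\Lambda^n)$. As $\alpha_n\le\ep_n$, we get $\Lambda^n\le\Lambda^{n+1}\le\Pi_2$. In particular $(\Lambda^n)$ is non-decreasing and stays in $[0,1]$.

\emph{The sets.} Put $\lambda_j=1-2^{-j}$ and $b_0=1$. For numbers $b_j>0$ to be chosen, let
\[
H_j=\{(e,\lambda):e\ge b_j(\lambda_j-\lambda)\},\qquad Q_j=Q_{j-1}\cap H_j\quad(j\ge1).
\]
Note that $Q_0\subset H_0$. Each $Q_j$ belongs to the family above and contains $[0,\ep_0]\times[\lambda_j,1]$. Hence $\Pi_2\le\lambda_j$ whenever $\Lambda^n\le\lambda_j$, so the iteration for $Q_j$ has $\Lambda^n\le\lambda_j$ for all $n$.

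In this iteration, the projection inequality at the point $(0,\lambda_j)\in Q_j$ gives
\[
\xi_1\Pi_1\le\xi_2(\lambda_j-\Pi_2)\le\xi_2\Pi_1/b_j.
\]
Since $\Pi_1\ge\ep_n>0$, we have $0\le\xi_1\le\xi_2/b_j$. The increments $\alpha_n\xi_2$ of the multiplier add up to at most $1$, while $\sum\alpha_n=\infty$. Therefore
\begin{equation}\label{return}
\liminf_{n\to\infty}\|x^{n+1}-o\|=0\qquad\text{in the iteration for }Q_j.
\end{equation}

We now choose $b_j$, together with indices $m_j<n_j$, starting from $n_0=0$. Since \eqref{P} fails, we can pick $m_j$ such that $h_j=\ep_{m_j}$, $l_j=l(m_j,\delta)$ and $b_j=(1+\delta/2)2^jh_j$ satisfy
\begin{equation}\label{choice}
l_j>n_{j-1},\qquad b_j\le\frac\delta4b_{j-1},\qquad b_j\sum_{n=l_j}^{m_j}\alpha_n\le\frac\delta8\,2^{-j}.
\end{equation}
By \eqref{return} we can then pick $n_j>m_j$ with $\|x^{n_j+1}-o\|\le1/j$ in the iteration for $Q_j$. Let $Q=\bigcap_jQ_j$, which also belongs to the family.

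\emph{Later cuts do not affect earlier iterates.} If $(e,\lambda)\in Q_{j-1}$ and $e\ge(1+\delta)h_j$, then
\[
b_j(\lambda_j-\lambda)=b_j2^{-j}+b_j(\lambda_{j-1}-\lambda)\le(1+\delta/2)h_j+\delta e/4\le e,
\]
so $(e,\lambda)\in Q_j$. For $n<l_j$ we have $\ep_n>(1+\delta)h_j$. The projection of $(\ep_n,\Lambda^n)$ onto $Q_{j-1}$ thus lies in $Q_j$, and by the same argument in all later sets and in $Q$. So the iterations for $Q_{j-1}$, $Q_j$ and $Q$ produce the same $x^{n+1}$ and $\Lambda^{n+1}$ for $n<l_j$.

\emph{Each cut causes an excursion.} Consider the iteration for $Q_j$. By the previous paragraph, $\Lambda^{l_j}\le\lambda_{j-1}$. Let $l_j\le n\le m_j$ and $\pi=(\ep_n,\lambda)$ with $\lambda_{j-1}\le\lambda\le1$. The projection of $\pi$ onto $H_j$ is $\pi+t(1,b_j)$, where
\[
t=\frac{(b_j(\lambda_j-\lambda)-\ep_n)_+}{1+b_j^2}\le\frac{\delta h_j}2\le\ep_n.
\]
If $t>0$, this point is on the boundary of $H_j$, so its first coordinate is at most $(1+\delta/2)h_j<\ep_0$ and its second lies in $[\lambda_{j-1},\lambda_j]$. In all cases it belongs to $Q_{j-1}$, and is therefore the projection of $\pi$ onto $Q_j$. By \eqref{xi}, $\xi_2\le b_j$.

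The map $\Lambda^n\mapsto\Lambda^{n+1}$ is non-decreasing, because $x_{\ep_n}$ is $1/\ep_n$-Lipschitz and $\alpha_n\le\ep_n$. It follows that $\Lambda^{n+1}\le\max(\Lambda^n,\lambda_{j-1})+\alpha_nb_j$ for these $n$. By \eqref{choice}, $\Lambda^{m_j}\le\lambda_{j-1}+\delta2^{-j}/8$. As $b_j\le1$,
\[
\dist\big((h_j,\Lambda^{m_j}),H_j\big)\ge\frac{(1+\delta/2)(1-\delta/8)-1}{\sqrt2}\,h_j\ge\frac\delta5h_j,
\]
and \eqref{xi} gives $\|x^{m_j+1}-o\|\ge\delta/5$.

Since $m_j<n_j<l_{j+1}$, the iteration for $Q$ satisfies both $\|x^{m_j+1}-o\|\ge\delta/5$ and $\|x^{n_j+1}-o\|\le1/j$ for every $j$. So $\N=\N_Q$ has the required property.
\end{proof}

\subsection{Other limits of the augmentation}

The same arguments cover a positive limit of $(\ep_n)$. The case $\ep_n=\alpha_n=\alpha$ of the following statement is \cite[Theorem 1.2]{ACO}.

\begin{corollary}
Let $\N$ be finite-valued and feasible, and assume \eqref{standing}, except that $\ep_n\to\ep>0$. Then the sequence $(x^n)$ of \eqref{ada} converges to the minimizer of $\N^{**}+\frac\ep2\|\cdot\|^2$ over $\M$. If $\sup_m(\ep_m-\ep)\sum_{n\le m}\alpha_n<\infty$, then $(\Lambda^n)$ converges as well.
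\end{corollary}

\begin{proof}
Form $G$, $S$ and $x^\star$ for the functional $\N^{**}+\frac\ep2\|\cdot\|^2$, and use the parameters $\ep_n-\ep$. The gradient of $G(\ep_n-\ep,\cdot)$ is $1/\ep_n$-Lipschitz, so \eqref{evi} and boundedness follow as in Theorem \ref{t2}. Proposition \ref{pdist} gives $\dist(\Lambda^n,S)\to0$ and the statement about $(\Lambda^n)$. By strong convexity and the continuity of $G(0,\cdot)$,
\[
\frac{\ep_n}2\|x^{n+1}-x^\star\|^2\le G(\ep_n-\ep,\Lambda^n)\le G(0,\Lambda^n)+\frac{\ep_n-\ep}2\|x^\star\|^2\to0.\qedhere
\]
\end{proof}

\section{Structured low rank approximation}

Let $\H$ be the space of matrices of a given size with the Frobenius norm, and let $\M$ be a subspace, for instance the Hankel matrices. Given $F\in\H$ and $\sigma_0>0$, the functional
\[
\N_F(X)=\sigma_0^2\rank(X)+\|X-F\|^2
\]
is finite-valued and feasible. Let $\mathfrak S_f$ be the map that applies a function $f$ to the singular values of a matrix. Let $f_0(s)=s$ for $s\ge\sigma_0$ and $f_0(s)=0$ otherwise, and set
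\[
f_\ep(s)=\min\Big(\frac2\ep(s-\sigma_0)_+,\ \frac{s}{1+\ep/2}\Big)\qquad(\ep>0).
\]
It is shown in \cite[Section 6]{ACO} that $\mathfrak S_{f_0}(F-\Lambda/2)$ minimizes $\N_F+\scal{\cdot,\Lambda}$ and that $x_\ep(\Lambda)=\mathfrak S_{f_\ep}(F-\Lambda/2)$. Theorems \ref{t1} and \ref{t2} therefore give the following.

\begin{theorem}
Let $X^\star$ be the least norm minimizer of $\N_F^{**}$ over $\M$.
\begin{itemize}
\item[(a)] For the scheme of Theorem \ref{t1} with primal step $\mathfrak S_{f_0}(F-\Lambda^n/2)$, the multipliers converge and $A_n\PM\Lambda^n\to X^\star$.
\item[(b)] Let $c>0$, $\alpha_n=c/\sqrt{n+1}$, $\Lambda^0=0$ and
\[
X^{n+1}=\mathfrak S_{f_{\alpha_n}}(F-\Lambda^n/2),\qquad\Lambda^{n+1}=\Lambda^n+\alpha_n\PP X^{n+1}.
\]
Then the multipliers converge and $X^n\to X^\star$.
\end{itemize}
\end{theorem}

Each iteration needs one singular value decomposition and one projection, as in \cite{ACO}. In contrast to \cite[Theorem 6.3]{ACO}, no subsequence is extracted and $F-\Lambda^\star/2$ may have singular values equal to $\sigma_0$. In contrast to \cite[Theorem 6.5]{ACO}, the limit solves the unperturbed problem \eqref{relax}.

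\end{document}
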